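# Optimal basin of attraction of the fully connected Blume-Emery-Griffiths neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

The basin of attraction of the fully connected Blume-Emery-Griffiths network is studied rigorously for zero-temperature parallel dynamics at small load $\alpha$. For pattern activities $1/2<a\le 3/4$, which include uniform patterns, a cue is recalled once its retrieval and activity overlaps are nonnegative and add up to $\alpha\log^3(1/\alpha)$. The retrieval overlap itself need only exceed $\exp(-\alpha^{-1/2+o(1)})$, and the quadrupolar state is then a transient. The exponent is optimal: in the thermodynamic limit, no pairwise Hebbian network recalls cues below $c\alpha$, and no Ising-type network recalls cues below $c\alpha^{3/4}$. The recall time is also determined. For activities close to one, the critical cue is instead of order $\sqrt\alpha$.

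## 1 Introduction

The Blume-Emery-Griffiths (BEG) network was obtained from the mutual information between a three-state network and a stored pattern [1,2]. It has been put forward as optimal, in particular for its basin of attraction. Bollé, Busquets Blanco and Shim [3] studied its parallel dynamics at zero temperature. Their simulations showed a larger basin than that of the three-state Ising network. They also found no stable quadrupolar state, that is, no state correlated with the active sites of a pattern but not with their signs. In the extremely diluted model, which has no feedback, the activity overlap was seen to drive a very small retrieval overlap to recall [4].

For full connectivity these are numerical observations. Exact dynamical equations for such networks are known [5,6], but they involve all earlier times and are solved numerically [7] or replaced by approximations [8]. Komlós and Paturi [9] proved recall in the Hopfield model from cues within a small fixed distance of a pattern. A signal-to-noise estimate of the first step requires overlaps of order $\sqrt\alpha$. Recent work on the BEG network [10] concerns its thermodynamics.

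Here we prove that the BEG network recalls cues of size $\alpha^{1+o(1)}$, and that no pairwise Hebbian network has a better exponent. The mechanism is a third moment. A pattern entry $\xi$ and its centred activity $\xi^2-a$ are uncorrelated, but $\mathrm E[\xi^2(\xi^2-a)]\ne0$. The two local fields therefore amplify each other's signal at second order, much as in tensor power iteration [11].

The difficulty lies in the feedback. A weak cue must be followed for almost $\alpha^{-1/2}$ steps. The signal gains about $\alpha$ per step, while the feedback term in the field grows to almost $\sqrt\alpha$, and the gain function is discontinuous. We show that the discontinuity itself generates enough independent noise to remove the feedback by a change of measure. The lower bounds use the method of [12,13].

Section 2 defines the model and states the results. Section 3 gives the exact recursion and compares it with a four-dimensional map, which is analysed in Section 4. The basin is found in Section 5 and compared with that of other networks in Section 6. Section 7 concludes. The two propositions of Section 3 are proved in Appendices A and B.

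## 2 The model

There are $N$ neurons $\sigma_i\in\{-1,0,1\}$ and $\lfloor\alpha N\rfloor$ patterns. The entries $\xi^\mu_i$ are independent, equal to $\pm1$ with probability $a/2$ each, and equal to $0$ otherwise. Put
$$b=1-a,\qquad d=2a-1,\qquad L=\log(1/\alpha),\qquad \eta=\frac{\xi^2-a}{ab}.$$
The functions $f^1=\xi/\sqrt a$ and $f^2=(\xi^2-a)/\sqrt{ab}$ are centred and orthonormal. Define matrices with zero diagonal by
$$M^{rr'}_{ij}=\frac1N\sum_\mu f^r(\xi_i^\mu)f^{r'}(\xi_j^\mu),\qquad i\ne j,\quad r,r'\in\{1,2\}.$$
The BEG couplings are $J=M^{11}/a$ and $K=M^{22}/(ab)$. With $h=J\sigma$ and $\theta=K\sigma^2$, the dynamics is
$$\sigma_i(t+1)=\operatorname{sign}(h_i(t))\,\Theta\big(|h_i(t)|+\theta_i(t)\big),\tag{1}$$
where $\Theta$ is the Heaviside function.

Write $\xi$ for the first pattern. The *cue* $\sigma(0)$ is independent of the other patterns, and the pairs $(\xi_i,\sigma_i(0))$ are i.i.d. with a law invariant under a joint change of sign. This law is determined by
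$$m_0=\mathrm E[\xi\sigma(0)]/a,\qquad l_0=\mathrm E[\eta\sigma(0)^2],\qquad q_0=\mathrm E[\sigma(0)^2].$$
The limits as $N\to\infty$ of the corresponding empirical averages at time $t$ are $m(t),l(t),q(t)$. We fix $a,q_0\in(0,1)$. Positive constants $c,C$ may depend on them but not on $\alpha$, $t$, $m_0$ or $l_0$.

A cue is *recalled* if there is a $t_0$ such that, with probability tending to one as $N\to\infty$, the state $\sigma(t)$ differs from $\xi$ in at most $e^{-c/\alpha}N$ sites for all $t\ge t_0$.

**Theorem 1.** *Let $1/2<a\le3/4$. For all sufficiently small $\alpha$, the dynamics (1) recalls every cue with*
$$l_0\ge0,\qquad m_0+l_0\ge\alpha L^3,\qquad m_0\ge\exp(-\alpha^{-1/2}L^{-3}).\tag{2}$$
*Let $t_*$ be the first time at which the limiting fraction of wrong neurons is at most $1/100$, and put*
$$\bar t=\frac{a\sqrt{2\pi\alpha q_0}}{b\,(\sqrt d\,m_0+d\,l_0)}.$$
*For every $\delta>0$ and sufficiently small $\alpha$, these cues satisfy $|t_*-\bar t|\le\delta\bar t+C_\delta\log(2/m_0)$.*

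Some positivity of $m_0$ is needed, since $m_0=0$ gives $m(t)=0$ for all $t$ by symmetry.

To formulate optimality, note that every Hebbian coupling $N^{-1}\sum_\mu F(\xi_i^\mu,\xi_j^\mu)$, with $F$ centred in each argument, is a combination of the $M^{rr'}$. In a *local dynamics*, each neuron emits finitely many numbers at each step, one of which is its state. These are bounded functions of its cue, of private random numbers, and of all the fields it has received. The functions may depend on $t$, on $\alpha$ and on the law of the cue. For each emitted vector $u$, neuron $i$ receives the fields $(M^{rr'}u)_i$.

We call the dynamics *regular* if these functions are continuous almost everywhere for the limit law of Section 3. This covers the BEG and $Q$-Ising networks at every temperature, and all continuous rules, including rules with memory or Potts couplings.

**Theorem 2.** *Let $\alpha\le1$ and $\varepsilon=|m_0|+|l_0|$. The following hold for every regular local dynamics, with constants independent of the dynamics.*

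*(a) If $\varepsilon\le c\alpha$, then $|m(t)|\le C\sqrt\alpha$ for all $t$.*

*(b) If only $J$ is used and $\varepsilon\le c\alpha^{3/4}$, then $|m(t)|\le C\alpha^{1/4}$ for all $t$.*

Theorem 1 does not extend to all activities.

**Theorem 3.** *Fix $a$ sufficiently close to $1$ and let $\alpha$ be small. The dynamics (1) recalls cues with $m_0,l_0\ge C\sqrt\alpha$. If $|m_0|,|l_0|\le\sqrt{\alpha q_0}$, the limiting fraction of wrong neurons is at least $1/3$ for all $t\ge1$.*

## 3 Recursive dynamical scheme

Take a probability space carrying the initial data of one neuron ($\xi$, $\sigma(0)$ and its private numbers) and an independent sequence of standard Gaussians. Norms and inner products refer to its $L^2$ space. Let $\mathcal H=L^2\oplus L^2$, with embeddings $\iota_1,\iota_2$. Fix linear isometries $Z_1,Z_2:\mathcal H\to L^2$ whose ranges are orthogonal subspaces of the closed span of the Gaussians, and put $T_r=Z_r^*+\sqrt\alpha\,\iota_r$.

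The *single-neuron process* of a local dynamics is obtained by replacing $M^{rr'}$ with
$$u\mapsto\langle f^{r'},u\rangle f^r+T_r^*T_{r'}u-\alpha\delta_{rr'}u.\tag{3}$$
This recursion is causal. If $u$ depends on $Z_r$ only through its values on a subspace $\mathcal H'$, then $Z_r^*u\in\mathcal H'$, because $Z_rk$ is centred and independent of $u$ for $k\perp\mathcal H'$.

**Proposition 1.** *For a regular local dynamics and fixed $t$, the empirical law of the initial data, emitted numbers and fields up to time $t$ converges weakly, in probability, to the law of the single-neuron process.*

For the BEG network put $u_t=(\sigma(t),\sigma(t)^2)$ and $v_t=(a\,h(t),ab\,\theta(t))$. Superscripts on such pairs denote components. Then $u_{t+1}=g(v_t)$, where
$$g^1(v)=\operatorname{sign}(v^1)\,g^2(v),\qquad g^2(v)=\Theta(b|v^1|+v^2).$$
The discontinuities of $g$ lie in the union $\mathcal L$ of the lines $v^1=0$ and $v^2=\pm bv^1$. All three are transversal to the $v^1$ direction. Letting $W$ act on component $r$ as the isometry $Z_r\iota_r$, we get from (3)
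$$v_t=\bar v_t+\psi_t+\sqrt\alpha\,W^*u_t,\qquad\psi_t=WW^*u_t+\sqrt\alpha\,Wu_t.\tag{4}$$
Here $\bar v_t=(m(t)\xi,\;l(t)(\xi^2-a))$ is the signal, $\psi_t$ is Gaussian with independent components, and $\sqrt\alpha W^*u_t$ is the feedback.

Suppose that in each component $u_t$ is outside the span of $u_0,\dots,u_{t-1}$. Then $v_t$ is a nondegenerate Gaussian given the past. It avoids $\mathcal L$ almost surely, and $u_{t+1}$ has positive conditional variances. By induction the $u_t$ are linearly independent and (1) is regular. The same argument applies to the $Q$-Ising rule.

Put $A_t=\|\psi^1_t\|$, $B_t=\|\psi_t^2\|$ and $x_t=(m(t),l(t),A_t,B_t)$, so that $A_0=B_0=\sqrt{\alpha q_0}$. Since $WW^*$ projects on a Gaussian space,
$$A_t,B_t\le\sqrt{2/\pi}+\sqrt\alpha.\tag{5}$$

Dropping the terms in (4) that carry a factor $\sqrt\alpha$ defines the *zero-load map* $x\mapsto x'=\mathcal F(x)$. For independent standard Gaussians $z,y$, let $\sigma=g^1(m\xi+Az,\;l(\xi^2-a)+By)$ and
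$$m'=\mathrm E[\xi\sigma]/a,\quad l'=\mathrm E[\eta\sigma^2],\quad A'=\mathrm E[z\sigma],\quad B'=\mathrm E[y\sigma^2].$$
The map is continuous where $A>0$, and is unchanged when $x$ is multiplied by a positive number. The signal-to-noise ratios are $X=m/A$ and $S=l/B$, and we put $\nu=l+B$.

The feedback has norm $O(\sqrt\alpha)$, and $\bar v_t+\psi_t$ lies within distance $\delta$ of $\mathcal L$ with probability $O(\delta/A_t)$. Hence, uniformly in $t$ when $A_t$ is bounded below,
$$x_{t+1}=\mathcal F(x_t)+o(1)\qquad(\alpha\to0).\tag{6}$$
At $t=0$ there is no feedback, and (6) holds without any condition. For weak cues we need errors proportional to the signal.

**Proposition 2.** *Fix $1/2<a\le3/4$ and $\kappa>0$. Let $\alpha$ be small, $m_0,l_0\ge0$, and $t\le t_\alpha:=\alpha^{-1/2}L^{-5/2}$. Suppose that $x_1,\dots,x_t$ belong to*
$$\mathcal K=\{x\in[0,1]^4:\ A\ge\kappa,\ \nu\ge\kappa\}.$$
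*Then, with $x'=\mathcal F(x_t)$, we have $x_{t+1}=x'+O(\sqrt\alpha)$ and*
$$|m(t+1)-m'|\le C\sqrt\alpha L^2\max_{s\le t}X_s,\qquad|l(t+1)-l'|\le C\sqrt\alpha L^2\max_{s\le t}(X_s+S_s).\tag{7}$$

## 4 Flow equations at zero load

In this section $1/2<a\le3/4$, $m,l,B\ge0$ and $A>0$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The neuron is active when $|z+X\xi|>\vartheta_{\xi^2}$, where
$$\vartheta_1=\frac{(-bl-By)_+}{bA},\qquad\vartheta_0=\frac{(al-By)_+}{bA}.$$
Therefore
$$\begin{aligned}m'&=\mathrm E[\Phi(X-\vartheta_1)-\Phi(-X-\vartheta_1)],\\ l'&=\mathrm P(|z|<\vartheta_0)-\mathrm P(|z+X|<\vartheta_1),\\ A'&=a\,\mathrm E[\varphi(\vartheta_1-X)+\varphi(\vartheta_1+X)]+2b\,\mathrm E\varphi(\vartheta_0).\end{aligned}\tag{8}$$
For $B>0$ define an angle by $\tan\gamma=B/(bA)$, and put $Q(X,Y)=\mathrm E\,\Phi(Y+|z+X|\cot\gamma)$. With subscripts denoting derivatives,
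$$l'=Q(X,bS)-Q(0,-aS),\qquad B'=aQ_Y(X,bS)+bQ_Y(0,-aS),\tag{9}$$
and a Gaussian integration gives $Q_Y(0,Y)=2\sin\gamma\,\varphi(Y\sin\gamma)\Phi(-Y\cos\gamma)$.

**Lemma 1.** *For $S>0$ we have $S'\ge\Lambda(S,\gamma)S$, where $\Lambda$ is continuous and greater than $1$ on $(0,\infty)\times[0,\pi/2]$. In particular $\nu'\ge(B'/B)\nu$.*

*Proof.* The variable $|z+X|$ increases stochastically with $X\ge0$. So $Q(X,bS)$ increases with $X$ and $Q_Y(X,bS)$ decreases. By (9) we may take
$$\Lambda=\frac{\mathrm EF(U)}{\mathrm EF(V)},\qquad F(v)=\varphi(vS\sin\gamma)\Phi(-vS\cos\gamma),$$
where $U$ is uniform on $[-a,b]$ and $V=\xi^2-a$. We compare the odd and even parts of $F$ separately.

The odd part is $-j$, where $j(v)=\varphi(vS\sin\gamma)(\Phi(vS\cos\gamma)-\frac12)$. It contributes
$$\int_b^aj(v)\,dv+a\,j(b)-b\,j(a)$$
to $\mathrm EF(U)-\mathrm EF(V)$. Since $j(v)/v$ decreases on $v>0$, this is nonnegative, and it is positive if $\gamma<\pi/2$.

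For the even part, consider
$$\mathrm E\min(V^2,s^2)-\mathrm E\min(U^2,s^2)=\int_0^s2v\,[\mathrm P(|V|>v)-\mathrm P(|U|>v)]\,dv.$$
The integrand is $4v^2$ on $(0,b)$, is $2v(v-d)$ on $(b,a)$, and vanishes afterwards. It can be negative only on $(b,d)$, when $b<1/3$. Its integral over $(0,d)$ is then $[4b^3-(1-3b)^2]/3$, which is nonnegative because $b\ge1/4$. The displayed difference is thus nonnegative for all $s$ and positive for small $s$. The identity $1-e^{-kx}=\int_0^\infty k^2e^{-ks}\min(x,s)\,ds$ shows that the even part contributes nonnegatively, and positively if $\gamma>0$. ∎

**Lemma 2.** *There is an $X_*\in(0,1)$ such that, for $X\le X_*$,*
$$A'\ge\tfrac19,\qquad\nu'\ge\min\{(1+c)\sqrt{2/\pi}\;\nu/A,\ c\},\qquad X'\ge X.$$
*If also $x\in\mathcal K$, then $X'\ge(1+c_\kappa l)X$.*

*Proof.* Since $\mathrm P(\vartheta_1=0)\ge1/2$, we have $A'\ge a\varphi(1)>1/9$.

As $X$ and $\nu/A$ tend to zero, the probability that $\sigma=0$ given $\xi,y$ is asymptotic to $\sqrt{2/\pi}\,\vartheta_{\xi^2}$. Uniformly in $S\in[0,\infty]$, this gives
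$$\nu'=\frac{\sqrt{2/\pi}}{A}\Big[\frac lb\int_{-a}^b\Phi(-Sv)\,dv+B\Big(\frac ab\Phi(-bS)+\Phi(aS)\Big)+o(\nu)\Big].$$
The coefficient of $l$ is at least $1/(2b)>1$, and that of $B$ exceeds $1$ for finite $S$. So the bracket is at least $(1+c)\nu$. For $\nu/A\in[c,\infty]$, $S\in[0,\infty]$ and $X\le X_*$, the function $\nu'$ is continuous and positive on a compact set. This proves the second bound.

Expanding (8) in $X$ gives
$$\frac{m'}X-A'=2b\,\mathrm E[\varphi(\vartheta_1)-\varphi(\vartheta_0)]+(a-\tfrac13)X^2\,\mathrm E[(1-\vartheta_1^2)\varphi(\vartheta_1)]+O(X^4).$$
The first expectation is nonnegative because $\vartheta_1\le\vartheta_0$. The second is at least $\varphi(0)(\frac12-e^{-3/2})>0$. Hence $X'\ge X$ for small $X$. On $\mathcal K$, when $y\in[-2,-1]$, we have $c_\kappa\le\vartheta_0\le C_\kappa$ and $\vartheta_0-\vartheta_1\ge al/(bA)$. The first expectation is then at least $c_\kappa l$. ∎

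We measure the total signal by $w=\sqrt d\,X+dS$.

**Lemma 3.** *Uniformly for $\gamma$ in compact subsets of $(0,\pi/2)$,*
$$\begin{aligned}X'&=X+\sqrt{2/\pi}\;b(1-\cos\gamma)XS+O(w^3),\\ S'&=S+\frac{\cos\gamma}{\sqrt{2\pi}}(X^2+dS^2)+O(w^3),\\ \tan\gamma'&=b^{-1}\tan(\gamma/2)+O(w^2).\end{aligned}$$
*At $w=0$, the angle $\gamma_*=\arccos(b/a)$ attracts all of $(0,\pi/2]$. At $\gamma=\gamma_*$,*
$$w'=w+\beta w^2+O(w^3),\qquad\beta=\frac b{a\sqrt{2\pi}}.$$

*Proof.* Put $G(X,Y)=\mathrm E[\operatorname{sign}(z+X)\Phi(Y+|z+X|\cot\gamma)]$. Then $m'=G(X,bS)$ and $A'=aG_X(X,bS)+bG_X(0,-aS)$. The function $G$ is odd in $X$ and $Q$ is even. At the origin,
$$G_X=\frac{1+\cos\gamma}{\sqrt{2\pi}},\quad G_{XY}=\frac{\sin^2\gamma}\pi,\quad Q_Y=\frac{\sin\gamma}{\sqrt{2\pi}},\quad Q_{XX}=-Q_{YY}=\frac{\sin\gamma\cos\gamma}\pi.$$
The terms linear in $S$ cancel in $A'$ and $B'$, and Taylor's formula gives the three expansions. At $w=0$ the angle map is increasing. Moreover, $\gamma'-\gamma$ has the sign of $\cos\gamma/(1+\cos\gamma)-b$, which is the sign of $\gamma_*-\gamma$. The last formula follows by substituting $\cos\gamma_*=b/a$. ∎

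**Lemma 4.** *Along every orbit of $\mathcal F$ that starts with $m,A,\nu>0$, both $m$ and $l$ tend to $1$.*

*Proof.* After one step $m,l,A$ are positive, and they remain so. By Lemma 1, $S\to\infty$, where $S=\infty$ if $B=0$. Put $\lambda=al/(bA)$ and $I(x)=\int_0^xe^{-v^2/2}dv$. Then
$$\vartheta_0=\lambda\Big(1-\frac y{aS}\Big)_+,\qquad\vartheta_1=\lambda\Big(-\frac ba-\frac y{aS}\Big)_+.$$
Concavity gives $|I(s\lambda)-I(\lambda)|\le|s-1|I(\lambda)$ for $s\ge0$. So (8) yields, uniformly in $X$ and $\lambda$,
$$X'=(1+o(1))\frac{I(X)}n,\qquad\lambda'=\Big(\frac ab+o(1)\Big)\frac{I(\lambda)}n,$$
where $n=\sqrt{\pi/2}\,A'=ae^{-X^2/2}+be^{-\lambda^2/2}+o(1)$.

Since $a/b>1$ and $n\le1+o(1)$, we get $\liminf\lambda>0$. Then $\limsup n<1$, and therefore $\liminf X>0$. If $s=\liminf\min(X,\lambda)$ were finite, it would satisfy $s\ge I(s)e^{s^2/2}>s$. Thus $X,\lambda\to\infty$, and (8) gives $m,l\to1$. ∎

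## 5 Basin of attraction

The final approach to the pattern is controlled at finite $N$, in the manner of [9].

**Lemma 5.** *Let $0<a<1$. There is a $D_0\in(0,1/100)$ such that, for small $\alpha$ and with probability tending to one, (1) maps every configuration with error fraction $D\le D_0$ to one with error fraction at most $D/2+e^{-c/\alpha}$.*

*Proof.* Let $Y_r$ be the matrix with entries $f^r(\xi_i^\mu)/\sqrt N$, $\mu\ge2$. A $k\times n$ matrix with independent, centred, bounded entries has norm at most $C(\sqrt k+\sqrt n+s)$ with probability at least $1-2e^{-s^2}$ [14, Theorem 4.4.5]. Take a union bound over sets of columns. With probability tending to one, $\|Y_r\|\le C$ and
$$N^{-1}|Y_r^{\top}Y_r\Delta|^2\le CD\big(\alpha+D\log(e/D)\big)\tag{10}$$
for all $D$ and all $\Delta\in[-2,2]^N$ supported on $DN$ sites.

The ideal field $(\xi_i,\xi_i^2-a)$ produces the state $\xi_i$ with a positive margin. The actual field differs from it by three terms.

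- The signal and the diagonal contribute $O(D+\alpha)+o(1)$.
- The noise at $\sigma=\xi$ has, by Proposition 1, a Gaussian limit law of variance $O(\alpha)$. It exceeds a third of the margin on a fraction at most $e^{-c/\alpha}$ of the sites.
- The change of the noise obeys (10). By Chebyshev's inequality it exceeds a third of the margin on a fraction at most $D/2$, if $D_0$ and $\alpha$ are small. ∎

It therefore suffices to bring the limiting error fraction below $D_0$.

**Proof of Theorem 1.** *A priori bounds.* Fix a small $\kappa$. Suppose that $t\le t_\alpha$, and that $X_s\le X_*$ and $S_s\ge0$ for $s\le t$. Lemma 2, Proposition 2 and (5) show inductively that $A_s,\nu_s\ge\kappa$ for $1\le s\le t+1$, and that
$$X_{s+1}\ge X_s-C\sqrt\alpha L^2\max_{j\le s}X_j.$$
Since $t_\alpha\sqrt\alpha L^2\to0$, this gives
$$X_s\ge\tfrac12\max_{j\le s}X_j>0\qquad(s\le t+1).\tag{11}$$
So Proposition 2 applies as long as $t\le t_\alpha$, $X\le X_*$ and $S\ge0$.

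*Escape from the spin-glass state.* Fix $\delta>0$ and a small $w_*>0$. Let $t_1$ be the first time with $w_t\ge w_*$. Before $t_1$ the angle follows the map of Lemma 3 with errors $O(w_*^2+\sqrt\alpha)$, starting from $\tan\gamma_0=1/b$. If $w_*$ and $\alpha$ are small, it stays in a fixed compact subset of $(0,\pi/2)$. It also stays within $\delta$ of $\gamma_*$ after a number $n_\delta$ of steps.

By (2), $w_0\ge c\sqrt\alpha L^3$. As long as $w_t$ increases, the errors (7) are thus $O(w_t^2/L)$. Lemma 3 now shows inductively that $w_t$ and $S_t$ increase up to time $t_1$. It also shows that $1/w_t-1/w_{t+1}$ is bounded, and equals $\beta+O(\delta)$ for $t\ge n_\delta$. Summing,
$$t_1=\frac{1+O(\delta)}{\beta w_0}+O_\delta(1),\qquad\frac1{\beta w_0}=\bar t\le C\alpha^{-1/2}L^{-3}.\tag{12}$$
In particular this stage ends before $t_\alpha$.

*Escape from the quadrupolar state.* Let $t_2$ be the first time $t\ge t_1$ with $X_t\ge w_*/2$. If $t_2>t_1$, then $S_{t_1}\ge w_*/2$. By Lemma 1, $S\ge w_*/2$ implies $S'\ge w_*/2+c_\delta$. Since $\nu'\ge\kappa$, errors of order $\sqrt\alpha$ preserve the inequality $S_t\ge w_*/2$ up to time $t_2$.

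Consequently $l(t)\ge c_\delta$ for $\max(t_1,1)\le t<t_2$. At these times Lemma 2, (7) and (11) give $X_{t+1}\ge(1+c_\delta)X_t$. As $X_0\ge m_0$,
$$t_2\le t_1+C_\delta\log(2/m_0).\tag{13}$$
By (2), this is again less than $t_\alpha$.

*Convergence to the pattern.* We claim that the error fraction falls below $D_0$ within a bounded number of steps after $t_2$. Otherwise there is a sequence of loads $\alpha\to0$, with cues satisfying (2), along which this number diverges. We pass to subsequences.

If $t_2\ge1$, then $x_{t_2}$ converges to a point of $\mathcal K$ with $m>0$. If $t_2=0$, then $(X_0,S_0)$ converges in $(0,\infty]\times[0,\infty]$. When both limits are infinite, $m(1),l(1)\to1$. In the other cases (8) shows that $x_1$ converges to a point with $m,l,A>0$.

By (6), each fixed number of subsequent steps converges to the corresponding orbit of $\mathcal F$. By Lemma 4, $m$ and $l$ come arbitrarily close to $1$, which makes the error fraction arbitrarily small. This contradiction proves the claim, and Proposition 1 and Lemma 5 give recall.

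Finally, $t_*\ge t_1$, because $m(t)\le Cw_*$ before $t_1$. The estimate for $t_*$ follows from (12), (13) and the claim. ∎

**Proof of Theorem 3.** If $m_0,l_0\ge C\sqrt\alpha$ with $C$ large, the error fraction is below $D_0$ after one step, and Lemma 5 applies.

For the second statement, multiply $v_0$ and $x_0$ by $\alpha^{-1/2}$, which does not change the dynamics. We show by induction that $|S_t|\le1$ and $B_t\ge\min(\sqrt{q_0},1/3)$. Conditionally on either value of $\xi^2$, the terms $bv_t^1$ and $\sqrt\alpha W^*u_t$ have $L^2$ norm $O(\sqrt b+\sqrt{\alpha/b})$. Take $b$ small and then $\alpha$ small. The variable $\sigma(t+1)^2$ then agrees with $\Theta(y+S_t(\xi^2-a))$, where $y=\psi_t^2/B_t$, except with conditional probability $o(1)$, uniformly in $t$. Hence
$$l(t+1)=\Phi(S_t)-\tfrac12+o(1),\qquad B_{t+1}=\varphi(0)+o(1),\qquad q(t+1)=\tfrac12+o(1).$$
Since $(\Phi(1)-\frac12)/\varphi(0)<1$ and $\varphi(0)>1/3$, the induction closes. The error fraction is at least $a-q(t+1)>1/3$. ∎

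## 6 Comparison with other Hebbian networks

**Proof of Theorem 2.** We adapt the orthogonalization argument of Montanari and Wu [13]. The index $r$ ranges over $\{1,2\}$ in (a) and over $\{1\}$ in (b). Let $E_t\subset L^2$ be spanned by the variables emitted up to time $t$, and let $\mathcal H_t=\bigoplus_r\iota_rE_t$, with $\mathcal H_{-1}=0$. By causality, $Z_r^*E_t\subset\mathcal H_{t-1}$.

Define $\Xi_{-1}=0$ and $\Xi_t\in\mathcal H_t$ by
$$\iota_r^*\Xi_t=\alpha^{-1/2}\operatorname{Proj}_{E_t}(f^r-Z_r\Xi_{t-1}).\tag{14}$$
By induction, the projection of $\Xi_t$ on $\mathcal H_{t-1}$ is $\Xi_{t-1}$. It follows that
$$\langle\Xi_t,T_ru\rangle=\langle f^r,u\rangle\qquad(u\in E_t).\tag{15}$$
By (3) and (15), each field received up to time $t$ is an element of $E_t$ plus a variable $Z_rk+\langle\Xi_t,k\rangle f^r$ with $k\in\mathcal H_t$. Thus every element of $E_{t+1}$ is a function of these variables, the cue and the private numbers.

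The variables with $k\perp\Xi_t$ are independent noise. Those that remain are $y_r=z_r+nf^r$, where $n=\|\Xi_t\|$ and $nz_r=Z_r\Xi_t$, with independent standard Gaussians $z_r$. So (14) gives
$$\alpha\|\Xi_{t+1}\|^2\le\sum_r\big\|\mathrm E[f^r-nz_r\mid y,\sigma(0)]\big\|^2.\tag{16}$$
By Bayes' formula, the $r$th term is the average of $P_r^2/P_0$ over $\sigma(0)$ and an independent standard Gaussian vector $y$. Here
$$P_0=\mathrm E\big[e^{nf\cdot y-n^2|f|^2/2}\,\big|\,\sigma(0)\big],\qquad P_r=\mathrm E\big[(f^r-ny_r+n^2f^r)\,e^{nf\cdot y-n^2|f|^2/2}\,\big|\,\sigma(0)\big],$$
the expectations being over $\xi$ at fixed $y$.

For $n\le1$ we have $P_0\ge e^{-C(1+|y|)}$. Removing the conditioning changes $P_r$ by at most $C\varepsilon e^{C|y|}$. In the unconditioned expression, the terms of order $0$ and $1$ in $n$ vanish because the $f^r$ are centred and orthonormal. In case (b) the term of order $2$ is $\frac12n^2(y^2-1)\mathrm E[(f^1)^3]$, which also vanishes. Thus (16) yields
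$$\|\Xi_{t+1}\|\le C_1\alpha^{-1/2}\big(\varepsilon+\|\Xi_t\|^j\big),$$
with $j=2$ in (a) and $j=3$ in (b). Under the respective assumptions on $\varepsilon$, induction gives $\|\Xi_t\|\le2C_1\varepsilon/\sqrt\alpha$ for all $t$. Since $\|T_r\|\le2$, (15) gives $|m(t)|\le C\varepsilon/\sqrt\alpha$. ∎

## 7 Conclusions

For $1/2<a\le3/4$, the critical cue of the BEG network is $\alpha^{1+o(1)}$. In this sense the optimality claimed for its basin of attraction holds among all pairwise Hebbian networks. Its advantage over Ising networks, observed in [3], is a power of the load. Weak cues are amplified quadratically through the combination $\sqrt d\,m+d\,l$. Once the activity overlap is of order one, a small retrieval overlap grows geometrically, which accounts for the missing quadrupolar state. For $a$ close to one, the network instead stalls with half of its neurons inactive.

Recall is proved for all late times at large finite $N$. The failures of recall in Theorems 2 and 3 are uniform in $t$, but take $N\to\infty$ first, as in [3]. We have not removed the factor $L^3$ from (2), treated negative $l_0$ in Theorem 1, or found the exponent for the remaining activities.

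## Appendix A

We prove Proposition 1. Let $Y_r$ be as in Lemma 5, and normalize all finite-dimensional inner products by $N$.

For Gaussian matrices we use Yang's master theorem [15, Theorem 2.10, Remark 2.12 and Appendix F]. It concerns finitely many vectors built from i.i.d. initial data by polynomially bounded entrywise functions and by multiplication with independent matrices $Y$ having i.i.d. $\mathcal N(0,1/N)$ entries, or with their transposes. It states that empirical averages of polynomially bounded functions converge almost surely. In the limit, $Yu$ is the sum of two terms.

- The first is a centred Gaussian, linear in $u$, with covariance given by the inner products of the inputs. These terms are independent for different matrices and transposes, and independent of the initial data.
- The second is a linear combination of the vectors $k$ previously multiplied by $Y^\top$. Its inner product with each such $k$ equals that of $u$ with the Gaussian term of $Y^\top k$.

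The same holds with $Y$ and $Y^\top$ exchanged. In our notation, $Y_r$ acts as $T_r$ and $Y_r^\top$ as $T_r^*$. Thus (3) describes the dynamics with Gaussian $Y_r$, with the diagonal replaced by $\alpha\delta_{rr'}$ and the overlaps with $\xi$ replaced by their limits.

The true matrices $Y_1,Y_2$ are dependent and non-Gaussian. We compare them with Gaussian ones by the moment method of [16,17]. Call a vector *polynomial* if it is built from the initial data by entrywise polynomials and multiplication by the $Y_r^\top Y_{r'}$. Its average is a linear combination of sums over labellings of bipartite trees.

For a tree with $n$ edges, each labelling has weight $O(N^{-1-n/2})$. Its expectation vanishes unless every pair $(\mu,i)$ that occurs does so at least twice. The image is connected, so it then has at most $n/2+1$ vertices. Only labellings in which each pair occurs exactly twice survive, and these involve only $\mathrm Ef^rf^{r'}=\delta_{rr'}$. The same count for two trees shows that the variance tends to zero. Hence polynomial vectors have the same limiting joint moments in both ensembles.

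Subtracting the second term above after each multiplication expresses every polynomial vector as a polynomial in the initial data and in polynomial vectors with Gaussian limits. The joint limit law of these is determined by its moments, and polynomials are dense in its $L^2$ space. Consequently, polynomial vectors have the same limit laws in both ensembles. Also, bounded Lipschitz functions of them can be approximated in empirical $L^2$ by polynomial vectors.

We now show by induction that each vector of the dynamics can be approximated in empirical $L^2$ by one polynomial expression in both ensembles, with probability tending to one. Matrix multiplication preserves this property, because $\|Y_r\|\le C$, the diagonal of $Y_r^\top Y_{r'}$ tends uniformly to $\alpha\delta_{rr'}$, and the overlaps with $\xi$ converge. Vectors with this property have the same joint limit law in both ensembles. A regular updating function can be approximated in $L^2$ of that law by a bounded Lipschitz function, and the empirical error converges by continuity almost everywhere. This completes the induction. ∎

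## Appendix B

We prove Proposition 2. The case $t=0$ is immediate from (4). Multiply $v_0$, $\bar v_0$ and $\psi_0$ by $\alpha^{-1/2}$, which does not change the process. Define diagonal $2\times2$ matrices $R_{sj}$ by $W^*u_s=\sqrt\alpha\sum_{j<s}R_{sj}u_j$. Put $R_{00}=\alpha^{-1/2}$, $R_{ss}=1$ for $s\ge1$, and $R_{sj}=0$ for $j>s$. Then
$$\psi_s=\sqrt\alpha\sum_{j\le s}R_{sj}Wu_j,\qquad v_s=e_s+\psi_s+\alpha\sum_{1\le j<s}R_{sj}u_j,\qquad u_{s+1}=g(v_s).\tag{B.1}$$
Here $e_0=\bar v_0$ and $e_s=\bar v_s+\alpha R_{s0}u_0$ depend only on $(\xi,\sigma(0))$.

Let $z_s=\psi_s^1/\|\psi^1_s\|$. We assume inductively that
$$R^1_{sj}\ge C_0^{-1},\qquad|R_{sj}|\le C_0,\qquad|R_{s0}|\le C_0\alpha^{-1/2}\qquad(1\le j\le s\le t),\tag{B.2}$$
$$\tfrac12\sqrt\alpha\,|s-j|\le\|z_s-z_j\|\le C_0\sqrt\alpha\,|s-j|\qquad(0\le j,s\le t).\tag{B.3}$$
Both will be recovered at $t+1$, if $x_{t+1}\in\mathcal K$, with $C_0$ depending only on $a,q_0,\kappa$.

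Put $\tau=t_\alpha\sqrt\alpha=L^{-5/2}$. The last sum in the formula for $v_s$, including its factor $\alpha$, is bounded by $\rho=C\tau\sqrt\alpha$. By (B.3),
$$0\le\langle z_s,z_j\rangle\le1-\alpha(s-j)^2/8,$$
so $(z_s,z_j)$ has density at most $C/(\sqrt\alpha|s-j|)$.

### Motion of the Gaussian noise

Let $\tilde u_{s+1}=g(e_s+\psi_s)$. It equals $u_{s+1}$ unless $e_s+\psi_s$ is within $\rho$ of $\mathcal L$. Given $e_s$ and $\psi_s^2$, that event confines $z_s$ to three intervals of length $O(\rho)$. Testing against unit Gaussians gives $\|WW^*(u_{t+1}-\tilde u_{t+1})\|\le C\rho$.

In each component, $WW^*\tilde u_{t+1}$ is a multiple of $\psi_t$. Also $e_t-\bar v_t=O(\sqrt\alpha)$. It follows that $x_{t+1}=x'+O(\sqrt\alpha)$. With $\tilde A=\mathrm E[z_t\tilde u_{t+1}^1]\ge0$, it also follows that
$$A_{t+1}z_{t+1}=\tilde Az_t+\sqrt\alpha\,Wu^1_{t+1}+O_{L^2}(\rho).$$
If $A_{t+1}\ge\kappa$, this gives $\|z_{t+1}-z_t\|\le3\sqrt\alpha/\kappa$.

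Take the inner product with the unit vector $Wz_0$. We have $\langle z_0,Wz_0\rangle=\langle u_0^1,z_0\rangle/\sqrt{q_0}=0$ and $\|z_t-z_0\|=O(\tau)$. Hence $\langle z_t,Wz_0\rangle=o(1)$ and $\langle u^1_{t+1},z_0\rangle=\tilde A+o(1)$. Therefore
$$\langle z_{t+1}-z_t,Wz_0\rangle=(1+o(1))\sqrt\alpha.$$
Summing these increments recovers (B.3).

### Independent noise produced by the discontinuity

We claim that, in each component,
$$\Big\|\sum_{s=0}^tk_su_s\Big\|^2\ge c\sqrt\alpha\sum_{s=2}^tk_s^2\qquad\text{for all real }k_s.\tag{B.4}$$
Let $\Pi$ project on Hermite degrees at least $n=\lceil24/\alpha\rceil$ in the Gaussians of the first component, all other variables being held fixed. Then $\Pi u_0=0$. Since $\tilde u_{s+1}$ depends on these Gaussians only through $z_s$,
$$|\langle\Pi\tilde u_s,\Pi\tilde u_j\rangle|\le e^{-3(s-j)^2}\|\Pi\tilde u_s\|\,\|\Pi\tilde u_j\|.\tag{B.5}$$

For $s\ge1$, consider the event that $\xi=0$ and $\psi_s^2/B_s\in[-2,-1]$. It has a fixed positive probability. Because $\nu_s\ge\kappa$, on this event $\tilde u_{s+1}$ is a step function of $z_s$ with two unit jumps, at bounded positions a distance at least $c$ apart.

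Let $p_j$ be the squared Hermite coefficients of such a function. Evaluating it at two Gaussians with correlation $e^{-\delta}$ gives
$$c\sqrt\delta\le\sum_jp_j(1-e^{-j\delta})\le C\sqrt\delta\qquad(\delta\le1).$$
The upper bound implies $\sum_{j\ge i}p_j\le Ci^{-1/2}$ for every $i\ge1$, and so $\sum_{j<n}jp_j\le C\sqrt n$. The lower bound, with $\delta$ a small multiple of $1/n$, then gives $\sum_{j\ge n}p_j\ge cn^{-1/2}$. Thus $\|\Pi\tilde u_s\|^2\ge c\sqrt\alpha$ for $s\ge2$. Together with (B.5), this proves (B.4) with $\tilde u_s$ in place of $u_s$ for $s\ge1$.

Finally, $u_1=\tilde u_1$. The Gram matrix of the other differences $u_s-\tilde u_s$ has diagonal entries $O(\rho)$ and off-diagonal entries $O(\rho^2/(\sqrt\alpha|s-j|))$. Its norm is at most $C\rho(1+\tau L)=o(\sqrt\alpha)$. This proves (B.4).

The covariance of the $Wu_j$ is the Gram matrix of the $u_j$. By (B.4) we can therefore write, in law,
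$$\psi_s=\psi'_s+\omega\sum_{2\le j\le s}R_{sj}\zeta_j,\qquad\omega=c\,\alpha^{3/4},\tag{B.6}$$
where the $\zeta_j$ are independent standard Gaussians in $\mathbb R^2$, independent of the Gaussian process $\psi'$.

### Response to earlier fields

Freeze $R$ and the law of $\psi$, and run the recursion for $v_s,u_s$ in (B.1) with an arbitrary deterministic $e=(e_0,\dots,e_t)$. Assume that $B_t+|e_t^2|\ge b\kappa/2$, as holds for the true values of $e$. Then $e_t^2+\psi_t^2$ has bounded density near zero.

Let $\mathcal L'$ be $\mathcal L$ together with the line $v^2=0$. Let $H$ be bounded by $1$ and constant on each sector of $\mathbb R^2\setminus\mathcal L'$, and put
$$\Psi_H(e)=\mathrm E[H(v_t)-H(e_t+\psi_t)].$$
This function is smooth because $\psi$ is nondegenerate, and $|\Psi_H|\le C\rho$. We claim that
$$|\nabla_{e_s}\Psi_H|\le\frac{C\sqrt\alpha L}{t-s}\qquad(s<t).\tag{B.7}$$

Change $e_s$ by a vector of length $\delta$, keeping the same noise. The outputs of the two runs agree unless $v_s$ is within $\delta$ of $\mathcal L$; call this event $\mathcal A$. After $i$ disagreements of the outputs, the later fields differ by at most $C\alpha i$. Put $k=\lceil3L\rceil$ and $\ell=C\alpha k$. If $H(v_t)$ changes, then $\mathcal A$ occurs together with one of the following events:

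- $\mathcal B_1$: the field $v_t$ is within $\ell$ of $\mathcal L'$;
- $\mathcal B_2$: the field $v_j$ is within $\ell$ of $\mathcal L$ for at least $k$ times $j$ with $\max(s,1)<j<t$.

We remove the feedback by a change of measure. Put
$$\hat\zeta_j=\zeta_j+\frac\alpha\omega u_j,\qquad\mathcal M=\sum_{j=2}^t\Big(\frac\alpha\omega u_j\cdot\zeta_j+\frac{\alpha^2}{2\omega^2}|u_j|^2\Big),\qquad d\hat{\mathrm P}=\exp(-\mathcal M)\,d\mathrm P.$$
Each $u_j$ is determined by $\psi'$ and the earlier $\zeta$'s. So under $\hat{\mathrm P}$ the $\hat\zeta_j$ are independent standard Gaussians, independent of $\psi'$. Define $\hat\psi$ by (B.6) with $\hat\zeta$ in place of $\zeta$. Then
$$v_j=e_j+\hat\psi_j+\alpha(R_{j1}u_1-u_j)\qquad(j\ge1),$$
and $v_0=e_0+\hat\psi_0$. The correction takes at most nine values, all of size $O(\alpha)$.

The cost of the change is small. Since $t\alpha^2/\omega^2\le C\tau$, the quadratic part of $\mathcal M$ is $o(1)$. If $\mathcal M>1$, the martingale part therefore exceeds $1/4$ on one of the ranges $j<s$, $j=s$, $j>s$. On the first and last range this has conditional probability at most $\exp(-c/\tau)$.

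For $s\ge2$, given the past and $\zeta_s^2$, the event $\mathcal A$ confines $\zeta_s^1$ to intervals of total length $O(\delta/\omega)$. On the middle range we also need $|\zeta_s|\ge c\omega/\alpha$. For $s\le1$, the event $\mathcal A$ depends only on $\psi'$ and has probability $O(\delta)$. In all cases,
$$\mathrm P(\mathcal A,\ \mathcal M>1)\le C(\delta/\omega)\exp(-c/\tau)\le\delta\alpha^3.$$

On $\{\mathcal M\le1\}$ we have $\mathrm P\le3\hat{\mathrm P}$, so only Gaussian estimates remain. Condition on the second component of $\hat\psi$ and use the density bound for $(z_s,z_t)$. For the extra line in $\mathcal L'$, use the density bound for $e_t^2+\hat\psi_t^2$. This gives
$$\hat{\mathrm P}(\mathcal A)\le C\delta,\qquad\hat{\mathrm P}(\mathcal A\cap\mathcal B_1)\le\frac{C\delta\ell}{\sqrt\alpha\,(t-s)}.$$

Given $\psi'$ and the $\hat\zeta$'s up to a time $i\ge1$, the variance of $\hat\psi_j^1$ is at least $c\omega^2(j-i)$, by (B.2). The conditional probability of any later visit within $\ell$ of $\mathcal L$ is thus at most
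$$C\ell\sqrt t/\omega\le CL\sqrt\tau\le\exp(-1).$$
Applying this at the successive visits gives $\hat{\mathrm P}(\mathcal A\cap\mathcal B_2)\le C\delta\exp(-k)\le C\delta\alpha^3$. Letting $\delta\to0$ proves (B.7).

For the derivatives at time $t$, Gaussian integration by parts gives
$$\sum_{s\le t}\langle z_t,\psi_s^1\rangle\,\partial_{e_s^1}\Psi_H=\mathrm E\big[z_t\big(H(v_t)-H(e_t+\psi_t)\big)\big]=O(\rho).$$
Since $A_t\ge\kappa$, this and (B.7) yield $|\partial_{e_t^1}\Psi_H|\le C\sqrt\alpha L^2$. The derivative in $e_t^2$ reduces to this one through the distributional identities
$$b\,\partial_2g^1=\partial_1g^2,\qquad b\,\partial_2g^2=\partial_1\big(g^1\Theta(-v^2)\big).$$
Altogether,
$$\sum_{s\le t}|\nabla_{e_s}\Psi_g|\le C\sqrt\alpha L^2.\tag{B.8}$$

### Closing the induction

The function $\tilde F(v)=\mathrm Eg(v+\psi_t)$ has bounded first derivatives. Its second derivatives are bounded where $B_t+|v^2|\ge b\kappa/2$. Indeed, averaging $g$ over $z_t$ leaves only a kink where the second field vanishes, and that field has bounded density there.

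Gaussian integration by parts and (B.8) now give
$$WW^*u_{t+1}=\chi\psi_t+\sum_{s\le t}\epsilon_s\psi_s,\qquad\chi=\operatorname{diag}(A'/A_t,\ B'/B_t),\qquad\sum_s|\epsilon_s|\le C\sqrt\alpha L^2.$$
Comparing the coefficients of $Wu_j$, we get $R_{t+1,j}=\chi R_{tj}+\sum_s\epsilon_sR_{sj}$. Suppose that $x_{t+1}\in\mathcal K$. Using Lemma 1 in the second component, we obtain for $1\le j\le t$
$$\frac{R^1_{t+1,j}}{A_{t+1}}=\frac{R^1_{tj}}{A_t}+O(\sqrt\alpha L^2),\qquad\frac{|R^2_{t+1,j}|}{\nu_{t+1}}\le\frac{|R^2_{tj}|}{\nu_t}+O(\sqrt\alpha L^2).$$
The same relations hold for $\sqrt\alpha R_{t0}$, starting from $\sqrt\alpha|R_{10}|\le q_0^{-1/2}$. The accumulated error is $O(\tau L^2)=o(1)$, so (B.2) is recovered.

It remains to prove (7). Put
$$\Delta(\xi,\sigma(0))=\mathrm E[u_{t+1}\mid\xi,\sigma(0)]-\tilde F(\bar v_t)=\Psi_g(e)+\tilde F(e_t)-\tilde F(\bar v_t),$$
which is $O(\sqrt\alpha)$. At fixed $\sigma(0)$, changing $\xi$ from $1$ to $-1$ moves only the first components of $e$, each by at most $C\max_sX_s$. By (B.8) and the bounds on $\tilde F$, it changes $\Delta$ by at most $C\sqrt\alpha L^2\max_sX_s$. The conditional law of $\sigma(0)$ changes by $O(m_0)$, and $m_0\le X_0$. Since $m(t+1)-m'=\mathrm E[\xi\Delta^1]/a$, this proves the first bound in (7).

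If $B_t\ge\kappa/2$, then (B.8) holds for every $e$. The same comparison between $\xi=\pm1$ and $\xi=0$ proves the second bound. If $B_t<\kappa/2$, then $S_t\ge1$, and the second bound follows from $\Delta=O(\sqrt\alpha)$. ∎
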